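# Deep Learning and Gapped Ground States: Limits of Expressiveness in Every Local Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Entanglement determines which wave functions a convolutional arithmetic circuit can represent, through a minimal cut in its Tensor Network. General deep networks escape this bound, which suggests that they might efficiently represent all two-dimensional gapped ground states. We show that they cannot, provided that decoding linear codes is hard. We first give a Hamiltonian, translation invariant in the bulk, whose ground state has negligible fidelity with every network of polynomial size, under the standard Learning Parity with Noise assumption. Our main theorem removes the dependence on the basis. With every linear code satisfying a mild distance condition we associate a two-dimensional Hamiltonian with commuting finite-range terms and unit gap. A network that approximates its ground state, in any product basis, yields a circuit that detects noisy codewords. The results hold for every architecture with efficiently computable amplitudes, even if the phases are supplied for free. Under subexponential hardness, reaching energy density $\varepsilon$ requires size $\exp(\varepsilon^{-\Omega(1)})$.

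## 1 Introduction

An architecture is useful when its inductive bias matches the functions it has to represent. Levine, Yakira, Cohen and Shashua (2017) made this match quantitative for convolutional arithmetic circuits (ConvACs). They viewed the function computed by a ConvAC as a many-body wave function and bounded its entanglement by a minimal cut in a Tensor Network (TN). They also proposed that overlapping convolutional windows could replace the disentangling operations used by physicists.

Much evidence has since supported this proposal. Networks became a leading variational method (Carleo and Troyer, 2017). Overlapping convolutions support volume-law entanglement (Levine et al., 2019), and deep networks simulate every efficiently contractible TN (Sharir et al., 2022). Meanwhile, unique gapped ground states on the square grid were shown to have approximations by projected entangled pair states (PEPS) of polynomial bond dimension (OpenAI, 2026). It is natural to ask whether networks can approximate these states as well.

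The closest earlier result is due to Gao and Duan (2017). They showed that a locally rotated cluster state has no exact efficient representation unless the polynomial hierarchy collapses. Their result has two limitations. Its extension to approximation assumes a conjecture, namely that typical amplitudes of that very state are #P-hard to approximate. Moreover, as they note, the state becomes easy once the single-qubit rotations are undone. Other work studies entanglement bounds (Paul, 2025), conditional correlations (Yang et al., 2024) and Walsh spectra (Wang, 2026; Paul et al., 2026). We know of no lower bound for gapped ground states that covers all architectures and all local bases.

We address both limitations. Theorem 1 derives hardness of approximation from Learning Parity with Noise (LPN). Theorem 2, the main result, gives hardness in every product basis, with the gap, the interaction range and the local dimension all constant. It uses a fixed-code form of LPN. Both theorems are unconditional reductions, and the lower bounds drawn from them are conditional.

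The difficulty in Theorem 2 is that a change of basis adds coherent errors at constant density. Correcting these errors is not enough. An approximating network may be wrong on all atypical configurations, so the reduction must generate typical ones without knowing the hidden codeword. We prove that once most qubits are fixed, the combined effect of all errors factorizes over the coordinates of the code.

Several ingredients are borrowed. Superpositions of noisy codewords go back to Regev (2005). The planar encoding in Theorem 1 follows Applebaum, Ishai and Kushilevitz (2010), and Gheorghiu (2026) used a related encoding to construct pseudoentangled shallow states. Theorem 2 uses concatenation with sparse faults (Aharonov and Ben-Or, 2008), verified code states (Steane, 1997) and hierarchical repair (Durand et al., 2012). Its states resemble the noise-resilient shallow states of Raussendorf et al. (2005) and Bravyi et al. (2020). The factorization argument adapts the two-copy exchange of van den Berg (1993) to complex amplitudes.

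Sec. 2 gives the model and the assumptions, and sec. 3 turns a linear code into a ground state. Sec. 4 states the bounds and their implications, and sec. 5 discusses what remains open. Proofs are in the appendices.

## 2 Preliminaries

Logarithms are to base 2, and bits are added modulo 2.

### 2.1 Networks that Represent Wave Functions

A *product basis* of $n$ qubits is a choice of an orthonormal basis for each qubit. Let $\varphi:\{0,1\}^n\to\mathbb C$ list the coordinates of a nonzero vector in such a basis. A *network of size $S$* for $\varphi$ is a Boolean circuit with $S$ gates that, given $\omega$, outputs $\log|\varphi(\omega)|$ to within 1 or reports that $\varphi(\omega)=0$. Its *fidelity* with a unit vector $\Psi$ is $|\langle\varphi|\Psi\rangle|^2/\|\varphi\|^2$.

We do not ask for phases, normalization, sampling or a training algorithm. Up to polynomial overhead, the definition covers finite-precision convolutional, recurrent and attention networks, restricted Boltzmann machines and determinants. It does not cover PEPS or deep Boltzmann machines, whose amplitudes are in general intractable sums.

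### 2.2 Shallow States and Their Hamiltonians

Place $O(1)$ qubits on each site of an $L\times L$ grid, allowing empty sites. A *shallow state* is $\Psi=U|0^n\rangle$, where $U$ has $O(1)$ layers of gates of range $O(1)$. Its Hamiltonian is
$$H=\sum_{i=1}^n U\,|1\rangle\langle1|_i\,U^\dagger .$$
The terms are commuting projectors of bounded range, $\Psi$ is the unique ground state, and the gap is 1. The state is a PEPS of constant bond dimension. The *energy density* of $\varphi$ is $\langle\varphi|H|\varphi\rangle/(L^2\|\varphi\|^2)$.

### 2.3 Noisy Parities

Throughout, $m=10k$. The first assumption is standard (Blum et al., 1993).

**Assumption 1 (LPN).** Let $A\in\mathbb F_2^{m\times k}$ and $s\in\mathbb F_2^k$ be uniform, and let $e$ have independent Bernoulli$(1/10)$ entries. No circuits of size $\mathrm{poly}(k)$ distinguish $(A,As+e)$ from uniform with advantage $1/\mathrm{poly}(k)$.

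Let $\mathcal W$ be the following memoryless channel. With probability $1/100$ it delivers a bit intact and flags it as intact. Otherwise it flips the bit with probability $1/20$. A circuit *detects* a code $C\subset\mathbb F_2^m$ if it distinguishes the output of $\mathcal W$ on a uniform codeword from its output on a uniform word.

A linear code of dimension $k$ is *admissible* if no coordinate vanishes identically on it and
$$\sum_{c\in C\setminus\{0\}}(2/3)^{|c|}\le 2^{-k}.\tag{1}$$
A random code is admissible with high probability, since the mean of this sum is at most $2^k(5/6)^m$. Neither an admissible code nor its dual has a word of weight one.

**Assumption 2 (LPN for a fixed code).** There is a family of admissible codes that no circuits of size $2^{\mathrm{polylog}\,k}$ detect with advantage $1/\mathrm{poly}(k)$.

If a random code is given as input, eliminating the flagged positions leaves ordinary LPN with a secret of length about $0.9k$. Assumption 2 also lets the circuit depend on the code, the setting of Bruck and Naor (1990). It is not known to follow from Assumption 1. The recent $2^{o(m)}$-time decoding of sparse codes (arXiv:2612.45669) contradicts neither assumption.

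## 3 A Linear Code as a Ground State

### 3.1 Tensor Network Construction of a Code

A *parity network* is a graph of degree at most 3, some of whose edges are open. Each edge carries a bit. Each vertex $v$ requires either that its bits are equal or that they sum to zero. These constraints are the $\delta$ tensor of the ConvAC and its Fourier transform. Let $C_v$ be the set of bit patterns that $v$ allows.

The network *realizes* the code formed by the open labels of all valid labelings. Every linear code of length $N$ has a realization with $O(N^2)$ vertices, obtained by copying and adding the message bits. Exchanging the two vertex types gives the *dual network*, which realizes the dual code (Forney, 2001).

Let a network realize $C$. Put a qubit on each half-edge and prepare at each vertex the uniform superposition over $C_v$. On each internal edge, with halves $e_+$ and $e_-$, apply a CNOT from $e_+$ to $e_-$ and then a Hadamard gate on $e_+$.

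For a labeling $h$ of the half-edges, write $(\partial h)_e=h_{e_+}+h_{e_-}$, and let $\operatorname{out}h$ be its open labels. Put $\mathcal C=\bigoplus_vC_v$. When the internal qubits have values $x=(p,q)$, the open qubits hold a vector
$$\psi_x\ \propto\sum_{h\in\mathcal C:\ \partial h=p}(-1)^{q\cdot h_+}\,|\operatorname{out}h\rangle .$$

Call $g=(a,b)\in\mathcal C\oplus\mathcal C^\perp$ a *gauge*. Its support is the set of vertices at which it is nonzero. Let $\sigma(\ell)=\bigotimes_jX^{a_j}Z^{b_j}$ for $\ell=(a_j,b_j)_{j\le m}$. Substituting $h\to h+a$ and using $b\cdot h=0$ gives
$$\psi_{x+\partial g}=(-1)^{\,b_-\cdot p+(q+\partial b)\cdot a_+}\ \sigma(\operatorname{out}g)\,\psi_x .\tag{2}$$
The sign depends on $x$ only through edges that touch the support of $g$.

If $\psi_x\neq0$, then $p\in\partial\mathcal C$. Also $q\cdot h_+=0$ for all $h\in\mathcal C$ with $\partial h=0$ and $\operatorname{out}h=0$, which by linear duality means $q\in\partial\mathcal C^\perp$. Let $\mathcal X$ be the space of all $\partial g$. The state is therefore
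$$|\mathcal X|^{-1/2}\sum_{x\in\mathcal X}|x\rangle\otimes\psi_x ,\tag{3}$$
where each $\psi_x$ is, up to sign, a Pauli operator applied to $|C\rangle=2^{-k/2}\sum_{c\in C}|c\rangle$.

### 3.2 An Encoding that Every Basis Reads

Let $|w_0\rangle=|000\rangle$ and $|w_1\rangle=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$. The *$t$-fold encoding* of a qubit is the isometry
$$|b\rangle\mapsto\chi_b=|b\rangle\otimes|w_b\rangle^{\otimes t}.$$

**Lemma 1.** There is a constant $\rho<1$ such that every product basis of the $3t+1$ qubits can be split into two sets, with projectors $\Pi_0$ and $\Pi_1$, satisfying the following. The four vectors $\Pi_r\chi_b$ are pairwise orthogonal, and $\|\Pi_{1-b}\chi_b\|^2\le\rho^t$.

*Proof.* See appendix B.2.

We call $r$ the *readout*. Write $\tilde\chi_b$ for the normalization of $\Pi_b\chi_b$. The vectors $\tilde\chi_0$ and $\tilde\chi_1$ have disjoint supports, and $\|\chi_b-\tilde\chi_b\|^2\le2\rho^t$.

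Let $O=\frac1{\sqrt{10}}\begin{pmatrix}3&-1\\1&3\end{pmatrix}$. For an admissible code $C$, define $\Psi_C$ in three steps:

1. Form the state (3) for the realization of $C$ given in appendix A.
2. Apply $O$ to each open qubit.
3. Apply the $t$-fold encoding to every qubit, where $t$ is a large absolute constant.

This is a shallow state on a grid of side $\mathrm{poly}(m)$.

## 4 How Large a Network Must Be to Represent a Ground State

### 4.1 Bounds on the Network Size

The min-cut analysis gives an upper bound.

**Claim 1.** For every shallow state and every $1\le l\le L$, a ConvAC with $2^{O(l)}$ channels per layer attains energy density $O(1/l)$. A ConvAC with $2^{O(L)}$ channels represents the state exactly.

*Proof.* See appendix B.1.

In the next two theorems $k$ is sufficiently large.

**Theorem 1.** There are shallow states $\Phi_k$ on $k\times m$ grids, whose Hamiltonians have one fixed translation-invariant interaction in the bulk, with the following properties.

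(a) Suppose a network of size $S$ in the standard basis has fidelity $\gamma\ge2^{-k/2}$ with $\Phi_k$. Then a circuit of size $O(S)+\mathrm{poly}(k)$ solves the problem of Assumption 1 with advantage $\gamma/10$.

(b) For the $t$-fold encoding of $\Phi_k$, with suitable $t=O(\log k)$, the same holds in every product basis when $\gamma\ge1/k$.

*Proof.* See appendix B.4.

In part (b) the Hamiltonian terms act on $O(\log k)$ qubits. The main theorem removes this growth.

**Theorem 2.** Let $C$ be admissible. Suppose that, in some product basis, a network of size $S$ has fidelity $\gamma\ge2^{-\log^2m}$ with the shallow state $\Psi_C$. Then a circuit of size $O(S)+2^{\mathrm{polylog}\,m}$ detects $C$ with advantage $\gamma/10$.

Consequently, under Assumption 2, there are two-dimensional Hamiltonians with bounded local dimension, commuting finite-range terms and unit gap, whose unique ground states no polynomial-size network approximates with inverse-polynomial fidelity in any product basis.

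*Proof.* See appendix B.5.

### 4.2 Implications - How the Energy Scales with the Network

In practice, networks are compared by their variational energy.

**Corollary 1.** Suppose the problem of Assumption 1 needs circuits of size $2^{k^{\Omega(1)}}$ for advantage $1/20$. Then for every small $\varepsilon$ and all large $L$, there is a shallow state for which energy density $\varepsilon$ in the standard basis requires a network of size $\exp(\varepsilon^{-\Omega(1)})$. If the problem of Assumption 2 is this hard, the conclusion holds in every product basis.

*Proof.* See appendix B.6.

Claim 1 reaches energy density $\varepsilon$ with $\exp(O(1/\varepsilon))$ channels. Under these hypotheses, then, no architecture improves on the ConvAC in the worst case by more than the power of $1/\varepsilon$ in the exponent. In particular, no power law relating energy error to network size holds for all gapped systems. If LPN with $10k$ samples needs size $2^{\Omega(k)}$, then Theorem 1(a) matches the min-cut bound $2^{O(L)}$ up to the constant in the exponent.

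The hard states are produced by a constant number of layers of local disentanglers. Overlapping convolutional windows therefore cannot replace disentanglers in general, although they support more entanglement.

## 5 Discussion

Low entanglement suffices for a small PEPS in two-dimensional gapped systems. Under the stated assumptions it does not suffice for a small network, however the local basis is chosen. The obstruction already lies in the moduli of the amplitudes.

Removing the assumptions would require a breakthrough in circuit complexity. The amplitudes of $\Phi_k$ are normalized differences of two counts, so an unconditional lower bound would show $\mathsf P^{\#\mathsf P}\not\subset\mathsf{P/poly}$. A more accessible question is whether Theorem 2 can be based on Assumption 1.

Our Hamiltonians are engineered, and the results say nothing about particular models such as the Hubbard model. They also do not cover entangling changes of basis, since $U^\dagger$ makes a shallow state trivial. It remains open whether some gapped phase consists entirely of hard states. Hardness at constant energy density on general graphs, as conjectured by Gharibian and Le Gall (2022), is also beyond our method.

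## Appendix A. A Recursive Construction of the Protected Tensor Network

### A.1 Gadgets

**Lemma 2.** Every linear code $B$ has a realization in which any labeling that violates at most 5 vertices has open labels within Hamming distance 5 of $B$. The dual network has the same property for $B^\perp$. Both properties survive subdivision of edges.

*Proof.* Take six groups of six copies of an arbitrary realization of $B$. For each coordinate build a tree that equates the six copies within each group and then adds the six groups. This network realizes $B$.

With at most 5 violations, each group contains a valid copy. The output agrees with the sum of these six copies at every coordinate whose tree is valid.

In the dual network, copies are added within groups and the groups are equated. Some group has six valid copies. Their sum lies in $B^\perp$ and agrees with the output at every coordinate whose tree is valid.

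A subdividing vertex counts as part of the copy or tree that contains its edge. ∎

Let $\mathcal I$ be the $[127,64,15]$ code obtained by puncturing the self-dual Reed–Muller code $\mathrm{RM}(3,7)$. Let $\pi(u)$ be the parity of $u$. Then $u\cdot u'=\pi(u)\pi(u')$ for $u,u'\in\mathcal I$. The *gadget* of a vertex $v$ is the realization from Lemma 2 of
$$\overline{C_v}=\{(u_e)\in\mathcal I^{\deg v}:(\pi(u_e))\in C_v\}.$$
Counting dimensions gives $\overline{C_v}^{\,\perp}=\overline{C_v^\perp}$.

In the networks below, each open edge is attached to its own vertex of degree 2, called a *port*. Ports receive a different gadget. It is any realization of the self-dual code $\{(u,\pi(u)):u\in\mathcal I\}$ whose last edge passes through a new port.

### A.2 Recursion and Layout

Put $h_1=\lceil3\log m\rceil$. Let $\mathcal N_{h_1}$ be a realization of $C$ with ports, of size $\mathrm{poly}(m)$. Obtain $\mathcal N_h$ from $\mathcal N_{h+1}$ as follows.

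1. Insert 12 vertices of degree 2 on each half of each internal edge.
2. Replace each vertex by its gadget, and each internal edge by a *bundle* of 127 edges.
3. Subdivide edges to restore the layout described below. Assign each subdividing vertex to a gadget that its edge belongs to, keeping 127 edges between adjacent gadgets.

Each $\mathcal N_h$ realizes $C$, and $\Psi_C$ is built from $\mathcal N_0$. The *children* of a vertex $v$ of $\mathcal N_{h+1}$ are the vertices of its gadget and of the gadgets inserted on its half-edges. Write $o_j^h$ for port $j$ of $\mathcal N_h$.

The layout has at most 7 vertices per grid site, with adjacent vertices on equal or adjacent sites. Placing new vertices on their parent's site raises 7 to a constant $K_0$. Refine each site into a square cell of side $9K_0$. Place the vertices on the cell diagonals, with distinct offsets for vertices whose cells are within distance 2. Route each edge along the row of one endpoint and the column of the other, subdividing it at each site.

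A fine site lies on the row of at most one nearby vertex and on the column of at most one. It therefore carries at most 7 vertices. The same routing, with $K_0=\mathrm{poly}(m)$, lays out the top network. Every vertex has at most $K$ children, where $K\ge2$ is an absolute constant. The final grid has side $\mathrm{poly}(m)$.

### A.3 Repairing Sparse Faults

A *marking* is a set of vertices drawn from all levels. It is *$\tau$-sparse* if it contains no top-level vertex and every unmarked vertex has at most $\tau$ marked children. The parameters $\tau$ add under unions.

Given such a marking, put $R_{h_1}=\emptyset$. A gadget of $\mathcal N_h$ is *active* if it contains a marked vertex or its parent lies in $R_{h+1}$. Let $R_h$ be the union of the active gadgets. The *cover* is $R=R_0$. It grows with the marking and contains all marked vertices of level 0. Assign each internal edge of $\mathcal N_0$ to one of its endpoints, its *owner*.

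**Lemma 3.** Every 5-sparse marking has the following properties.

(a) If $x\in\mathcal X$ vanishes on all edges with unmarked owners, then $x=\partial g$ for a gauge $g$ supported on $R$.

(b) For each $j$ there is a vertex set $\Gamma_j$ of $\mathcal N_0$ such that no internal edge leaving $\Gamma_j$ touches $R$. It contains all level-0 descendants of $o_j^{h_1}$, and no other port. If $i\ne j$ and $o_i^h$ is marked together with all its descendants, then $\Gamma_j$ contains none of these descendants.

(c) If $g$ is supported on $R$ and $\partial g=0$, then $\operatorname{out}g=0$.

(d) If no child of any $o_j^h$ is marked, then $o_j^0\notin R$.

*Proof.* (a) We prove the following by downward induction on $h$. If a labeling of $\mathcal N_h$ violates only marked vertices, then some valid labeling agrees with it on all edges incident to vertices outside $R_h$. At the top level there is nothing to repair.

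For the inductive step, consider the gadgets whose parent is unmarked. Leave those without marked vertices unchanged. Relabel every other non-port gadget validly, changing at most 5 external bits, by Lemma 2. Two adjacent gadgets treated in either way assign their bundle two words of $\mathcal I$ at distance at most $10<15$, so these words coincide. Relabel a port gadget containing a marked vertex to match its single neighbor.

The bundle parities now label $\mathcal N_{h+1}$ validly at all unmarked vertices. Label its remaining edges arbitrarily and apply the induction hypothesis. Keep the current labels on gadgets whose parent is outside $R_{h+1}$. Give every other bundle a word of $\mathcal I$ with the prescribed parity, and fill in the remaining gadgets validly. No inactive gadget was changed, which completes the induction. The same argument applies to the dual network.

Now write $x=\partial g'$. In each of the two components of $g'$, label each internal edge by its half at the non-owner. These labelings are valid at unmarked vertices. Adding their repairs to $g'$ gives $g$.

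(b) Start from $\{o_j^{h_1}\}$. Suppose no edge leaving the current set touches $R_{h+1}$. Then the outer half of each leaving edge has at most 5 active gadgets among its 12. Two consecutive ones are therefore inactive, and we cut the bundle between them. The next set consists of all children of the current set, together with the gadgets on the inner side of these cuts. This adds no other port, and no child of an outside vertex that lies in $R_{h+1}$. All assertions follow.

(c) By (b), the restriction of $g$ to $\Gamma_j$ also lies in the kernel of $\partial$. Its open labels lie in $C\oplus C^\perp$ and are supported on $\{j\}$. They vanish because $C$ is admissible.

(d) By downward induction, the gadget containing $o_j^h$ is inactive for every $h<h_1$. ∎

## Appendix B. Deferred Proofs

### B.1 Upper Bound on the Network Size

*Proof (of Claim 1).* Partition the grid into rectangles with sides at most $l$, using $O(L/l)$ lines. Delete the gates of $U$ that cross these lines. A term of $H$ whose light cone meets no deleted gate annihilates the resulting state, so the energy is $O(L^2/l)$. For $l=L$ nothing is deleted.

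Choose a pooling tree that halves each rectangle recursively and joins whole rectangles in any order. Each node is separated from its complement by $O(l)$ gates. The corresponding matricization therefore has rank at most $r=2^{O(l)}$. Its column space lies in the tensor product of the column spaces of the two children. With $r^2$ channels, product pooling forms all products of the children's basis functions. A $1\times1$ convolution then forms the parent's basis. ∎

### B.2 The Readout

*Proof (of Lemma 1).* Measure three qubits along Bloch vectors $n_1,n_2,n_3$, and suppose $w_0$ and $w_1$ give the same distribution. The single-qubit means are $n_i^z$ and $n_i^z/3$, so all $n_i^z=0$. The pair correlations are then $0$ and $\frac23\,n_i\cdot n_j$. This forces three pairwise orthogonal unit vectors in a plane, which is impossible.

By compactness, $\sum_\omega|w_0(\omega)w_1(\omega)|\le\rho<1$ in every product basis. Define the readout by maximum likelihood on the $t$ triples, ignoring the first qubit. Its error is at most $\rho^t$. Since $\Pi_r$ acts trivially on the first qubit, vectors with different $b$ remain orthogonal. ∎

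### B.3 From a Network to a Test

**Lemma 4.** Let $W_s$, for $s\in\mathbb F_2^k$, and $Q$ be distributions on a finite set. Put
$$P=2^{-k}\sum_sW_s,\qquad F=2^{-k/2}\sum_s\sqrt{W_s}.$$
Suppose $\sum F^2\le1+b$ and $\sum F\sqrt Q\le b$. Let $\varphi$ be a unit vector with $\sum|\varphi|F\ge a\ge\sqrt b$. Consider a test that accepts whenever $|\varphi|^2\ge Q/b$, and only when $|\varphi|^2\ge Q/(64b)$. It distinguishes $P$ from $Q$ with advantage at least $(a-\sqrt b)^2-65b$.

*Proof.* Rejected points contribute at most $b^{-1/2}\sum F\sqrt Q\le\sqrt b$ to $\sum|\varphi|F$. By Cauchy–Schwarz, accepted points carry $F^2$-mass at least $(a-\sqrt b)^2$. Since $F^2\ge P$ and $\sum(F^2-P)\le b$, their $P$-mass is smaller by at most $b$. Their $Q$-mass is at most $64b$. ∎

One evaluation of a network implements such a test, given $\log(Q\|\varphi\|^2/b)$ to within 1. The norm is a hard-wired constant. The circuits below are randomized, and their randomness can be fixed by averaging. A tabulated distribution on $N$ points can be sampled to within $2^{-m}$ in total variation by a circuit of size $\mathrm{poly}(N,m)$. This rounding is negligible throughout.

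### B.4 Lower Bound from Standard LPN

*Proof (of Theorem 1).* At site $(i,j)\in[k]\times[m]$, prepare bits $A_{ji}$ and $u_{ij}$, and also $v_{ij}$ if $i<k$, in uniform superposition. Put $v_{0j}=v_{kj}=0$. Compute into fresh qubits
$$p_{ij}=u_{ij}+u_{i,j+1}\quad(j<m),\qquad q_{ij}=v_{i-1,j}+v_{ij}+A_{ji}u_{ij}.$$
Apply $O$ to each $q_{kj}$. Apply Hadamard gates to all the qubits $u,v$, and call their new values $z$. This defines $\Phi_k$.

For a configuration, let $\xi$ collect $z$, $p$ and the $q_{ij}$ with $i<k$. Put
$$y_j=\sum_i\Big(q_{ij}+A_{ji}\sum_{j'<j}p_{ij'}\Big).$$
Configurations correspond bijectively to triples $(A,\xi,y)$, by maps computable in polynomial size.

Given a configuration, each choice of $s=(u_{i1})_i$ determines $u$ and $v$. For that choice, $O$ must have flipped $q_{kj}$ exactly when $(y+As)_j=1$. Let $W_s$ be the law of $(A,\xi,As+e)$, with $A$ and $\xi$ uniform and $e$ as in Assumption 1. Then $\Phi_k=2^{-k/2}\sum_s\pm\sqrt{W_s}$ pointwise, so $|\Phi_k|\le F$.

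Let $Q$ be uniform. Since $2\sqrt{0.1\cdot0.9}=0.6$,
$$\sum F^2=\mathbb E_A\sum_s0.6^{|As|}\le1+2^k\,0.8^m,\qquad \sum F\sqrt Q=(2^k\,0.8^m)^{1/2}.$$
As $2^k\,0.8^m\le4^{-k}$, Lemma 4 applies with $a=\sqrt\gamma$ and $b=2^{-k}$. On input $(A,y)$, draw $\xi$ uniformly and run the test. This proves (a).

For (b), choose $t=O(\log k)$ so that replacing every $\chi_b$ by $\tilde\chi_b$ moves the encoded state by at most $1/(2\sqrt k)$. Pass each bit $b$ of the configuration through the channel that samples $|\tilde\chi_b|^2$. The two output supports are disjoint, so both sums above are unchanged. The channels have tables of polynomial size. Apply Lemma 4 with $a=\sqrt\gamma/2$. ∎

### B.5 Lower Bound in Every Product Basis

*Proof (of Theorem 2).* Fix the basis and the readouts of Lemma 1. We first record the effect of readout errors on each port, and show that this record factorizes. We then identify each factor as a noisy channel and apply Lemma 4.

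Put $h_0=\lceil3\log\log m\rceil$. Let $\mathcal M_N$ mark every $o_j^{h_0}$ together with all its descendants. This marking is 1-sparse. Let $N_j$ be the set of edges owned by descendants of $o_j^{h_0}$, so that $|N_j|=\mathrm{polylog}\,m$. All other internal edges form the *bulk*.

**Step 1: Faults.** Let $\chi_x$ be the encoding of $|x\rangle$, and let $r$ be a readout of the bulk qubits. The vectors $\Pi_r\chi_x$ are pairwise orthogonal by Lemma 1. Put
$$\Pr(x,r)=\|\Pi_r\chi_x\|^2/|\mathcal X|.$$
Any signed sum of the vectors $|\mathcal X|^{-1/2}\Pi_r\chi_x$ over a set of pairs then has squared norm equal to the probability of that set.

Let $E=E(x,r)$ be the set of owners of bulk edges on which $x$ and $r$ differ. Given $x$, vertices lie in $E$ independently, each with probability at most $6\rho^t$. Let $\mathcal M(E)$ mark $E$ and, recursively, every vertex with at least two marked children. Call $E$, and the pair $(x,r)$, *good* if no top-level vertex is marked. In that case $\mathcal M(E)$ is 1-sparse.

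Put $\lambda_0=2\sqrt{6\rho^t}$. Expand a function of $E$ as $\sum_T\mu(T)\mathbf 1[T\subset E]$, and define its *weight* as $\sum_T|\mu(T)|\lambda_0^{|T|}$. The weight bounds the expectation. It is multiplicative on functions of disjoint sets of vertices.

Let $\lambda_h$ be the largest weight of the indicator that a given vertex of level $h\ge1$ is marked. By inclusion–exclusion, as long as $K\lambda_h\le1/2$,
$$\lambda_{h+1}\le\sum_{i\ge2}(i-1)\binom Ki\lambda_h^i\le K^2\lambda_h^2 .$$
Choose $t$ so that $K^2\lambda_0\le\delta$, where $\delta\le1/2$ is an absolute constant fixed in Step 4. Then
$$K^2\lambda_h\le\delta^{2^h}.\tag{4}$$
Hence the indicator that $E$ is not good has weight at most $\mathrm{poly}(m)\,2^{-m^3}$.

**Step 2: Labels.** For each $r$ that occurs in a good pair, fix one such pair $(x_r,r)$, with fault set $E_r$. Let $(x,r)$ be good. By Lemma 3(a), $x+x_r=\partial g$ with $g$ supported on the cover of $\mathcal M(E)\cup\mathcal M(E_r)\cup\mathcal M_N$. Define the *label* $\ell(x,r)=\operatorname{out}g$.

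Lemma 3(c) shows that the label is well defined. Applied to a sum of three gauges, it also gives the following rule.

(★) Let $(x,r)$ and $(x',r)$ be good, with fault sets $E$ and $E'$. Let a 5-sparse marking contain $\mathcal M(E)$, $\mathcal M(E')$, $\mathcal M(E_r)$ and $\mathcal M_N$. If $x+x'=\partial g$ with $g$ supported on its cover, then $\ell(x,r)+\ell(x',r)=\operatorname{out}g$.

By (2), $\psi_x=\mathrm{sg}(x,r)\,\sigma(\ell(x,r))\,\psi_{x_r}$ for a sign $\mathrm{sg}(x,r)$. Define
$$J=|\mathcal X|^{-1/2}\sum_{(x,r)\text{ good}}\mathrm{sg}(x,r)\ \Pi_r\chi_x\otimes|\ell(x,r)\rangle .$$
Let $\Lambda$ act on the part with readout $r$ by replacing $|\ell\rangle$ with the encoding of $O^{\otimes m}\sigma(\ell)\psi_{x_r}$. Then $\|\Lambda\|\le2^m$. Both $1-\|J\|^2$ and $\|\Psi_C-\Lambda J\|^2$ equal the probability that $(x,r)$ is not good.

**Step 3: Factorization.** Let $\beta$ be a basis string of the encoded bulk qubits, with readout $r$. Undoing the encoding on each $N_j$, we view the component $J_\beta$ as a function of $y=(y_1,\dots,y_m)$, where $y_j=(x|_{N_j},\ell_j)$. There are at most $2^{m^2}$ values of $y$. Fix $j$, $y$ and $y'$, and consider the minor
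$$\Delta_\beta=J_\beta(y_j,y_{-j})\,J_\beta(y_j',y_{-j}')-J_\beta(y_j',y_{-j})\,J_\beta(y_j,y_{-j}').$$
Each product expands as a sum over pairs $(x,x')$. We claim that the pairs for which $E\cup E'$ is good cancel.

For such a pair, use the 3-sparse marking $\mathcal M(E\cup E')\cup\mathcal M(E_r)\cup\mathcal M_N$. Fix a set $\Gamma_j$ as in Lemma 3(b), depending only on this marking. Write $x+x'=\partial g$ with $g$ supported on the cover. Split $g=g_1+g_2$ into its parts inside and outside $\Gamma_j$, and put
$$\tilde x=x+\partial g_1,\qquad \tilde x'=x+\partial g_2 .$$
These lie in $\mathcal X$. They arise by exchanging $x$ and $x'$ on the edges inside $\Gamma_j$.

The exchange preserves $E\cup E'$, so it is an involution. It preserves the product of the two encoding amplitudes at $\beta$. By Lemma 3(b) and (★), it exchanges $y_j$ with $y_j'$ and leaves the other arguments in place.

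It also preserves the product of signs. Indeed, $\tilde x=x+\partial g_1$ and $x'=\tilde x'+\partial g_1$. The configurations $x$ and $\tilde x'$ agree on the edges touching the support of $g_1$, and they have the same $\ell_j$. Since $\operatorname{out}g_1$ is supported on $\{j\}$, eq. (2) gives $\mathrm{sg}(\tilde x)/\mathrm{sg}(x)=\mathrm{sg}(x')/\mathrm{sg}(\tilde x')$. This proves the claim.

For the remaining pairs, expand the indicator that $E\cup E'$ is not good, and use
$$\mathbf 1[T\subset E\cup E']=\sum_{T_1\subset T}\mathbf 1[E\cap T=T_1]\ \mathbf 1[T\setminus T_1\subset E'].$$
Each term separates $x$ from $x'$. Apply Cauchy–Schwarz over $\beta$ and the orthogonality of Step 1. For each of the two products, the set $T$ contributes at most $|\mu(T)|\,2^{|T|}(6\rho^t)^{|T|/2}=|\mu(T)|\lambda_0^{|T|}$. Hence
$$\sum_\beta|\Delta_\beta|\le\mathrm{poly}(m)\,2^{-m^3}.$$

A matrix of rank $d$ with singular values $s_1\ge s_2\ge\cdots$ satisfies $\sum_{i\ge2}s_i^2\le d\,s_1s_2$. The product $s_1s_2$ is at most the sum of the absolute values of its $2\times2$ minors. For each $j$, project $J_\beta$ onto a leading singular vector $u_{\beta,j}$ of its matricization with respect to $y_j$. These projections commute, so the total squared error is at most the sum of the individual ones. We obtain a vector $J'$ with
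$$J'_\beta=\alpha_\beta\bigotimes_ju_{\beta,j},\qquad\|u_{\beta,j}\|=1,\qquad\|J-J'\|\le2^{-m^2}.$$

Put $\Psi'=\Lambda J'$, so that $\|\Psi_C-\Psi'\|\le2^{-m}$. Write $\psi_{x_r}=\pm\sigma(f)|C\rangle$. Then
$$\Psi'_\beta=\pm\,\alpha_\beta\,2^{-k/2}\sum_{c\in C}\bigotimes_j\kappa_{j,c_j},\tag{5}$$
where $\kappa_{j,b}$ is the encoding of
$$\sum_{\nu,\ell}u_{\beta,j}(\nu,\ell)\ |\nu\rangle\otimes O\,\sigma(\ell)\sigma(f_j)|b\rangle .$$
Here $\nu$ ranges over labelings of $N_j$, and $\ell$ over $\mathbb F_2^2$.

**Step 4: Each factor is a noisy channel.** Fix $r$ and $j$. Call a fault set *calm* if its marking contains no child of any $o_j^h$. Let $\mathcal T$ be the set of restrictions $x|_{N_j}$ over all $x$ for which $E(x,r)$ is good and calm. For a readout $r'$ of $N_j$, let $G(\nu,r')$ be the set of owners of edges on which $\nu$ and $r'$ differ.

Suppose $x$ and $x'$ have good and calm bulk fault sets $E,E'$. Suppose also that their restrictions to $N_j$ have calm fault sets $G,G'$ with respect to the same $r'$. Form the union of $\mathcal M(E)$, $\mathcal M(E')$, $\mathcal M(G)$, $\mathcal M(G')$ and the part of $\mathcal M_N$ belonging to the other ports. This marking is 5-sparse. By Lemma 3(a) and (d), $x+x'=\partial g$ with $g$ supported on its cover and $(\operatorname{out}g)_j=0$.

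This marking lies inside $\mathcal M(E)\cup\mathcal M(E')\cup\mathcal M(E_r)\cup\mathcal M_N$, so (★) gives $\ell_j(x,r)=\ell_j(x',r)$. Call the common value $\ell^*(r')$, and define $\ell^*$ arbitrarily on other readouts. Taking $r'=x|_{N_j}$ shows that $\ell_j(x,r)=\ell^*(x|_{N_j})$ whenever $E(x,r)$ is good and calm.

Let $d_{\beta,j}$ be the squared norm of $u_{\beta,j}$ outside $\{(\nu,\ell^*(\nu)):\nu\in\mathcal T\}$. Bulk faults mark no descendant of $o_j^{h_0}$. By (4), $E$ therefore fails to be calm with probability at most
$$K\sum_{h\ge h_0}\lambda_h\le\zeta^2,\qquad\text{where }\zeta=2^{-(\log^3m)/2}.$$
Orthogonality and Step 3 give $\sum_\beta|\alpha_\beta|^2d_{\beta,j}\le3\zeta^2$. Call $\beta$ *typical* if $\alpha_\beta\ne0$ and $d_{\beta,j}\le\zeta$ for all $j$. Then
$$\sum_{\beta\text{ typical}}|\alpha_\beta|^2\ge1-4m\zeta.\tag{6}$$

Fix a typical $\beta$. Discarding the part of $u_{\beta,j}$ counted by $d_{\beta,j}$ changes $\kappa_{j,b}$ by at most $2\sqrt\zeta$. The remaining terms have distinct $\nu$ and are orthogonal. Hence $\|\kappa_{j,b}\|=1+O(\sqrt\zeta)$.

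Next split each $\chi_\nu$ as $\sum_{r'}\Pi_{r'}\chi_\nu$, and replace $\ell^*(\nu)$ by $\ell^*(r')$. The two agree when $G(\nu,r')$ is calm, which by (4) fails with probability at most $\delta$. By orthogonality, the vector changes by at most $2\sqrt\delta$. Finally, replace $\chi$ by $\tilde\chi$ on the open qubit.

The resulting vector has the form
$$\sum_{r'}\Pi_{r'}\vartheta\otimes\tilde V\,O\,\sigma(\ell^*(r'))\sigma(f_j)|b\rangle,$$
where $\tilde V|b'\rangle=\tilde\chi_{b'}$ and $\vartheta$ does not depend on $b$. Its normalized squared modulus describes the following channel. The bit $b$ is flipped with probability $1/10$, and the result is passed through a random map whose two output supports are disjoint.

Put $W_{j,b}=|\kappa_{j,b}|^2/\|\kappa_{j,b}\|^2$ and $Q_j=(W_{j,0}+W_{j,1})/2$. We have shown that $\sqrt{W_{j,b}}$ is within $O(\sqrt\delta)$, in Euclidean norm, of its counterpart for that channel. For that channel, the three sums below equal $0.6$, $\sqrt{0.8}$ and $1$. Fix $\delta$ so small that
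$$\sum\sqrt{W_{j,0}W_{j,1}}\le\tfrac23,\qquad\sum\sqrt{W_{j,b}Q_j}\le0.91,\qquad\sum\min(W_{j,b},9W_{j,1-b})\ge0.99 .\tag{7}$$

**Step 5: The detector.** By (1), (5) and (7), every typical $\beta$ satisfies $\|\Psi'_\beta\|^2=|\alpha_\beta|^2(1+O(m\sqrt\zeta))$. Together with (6), this shows that the atypical part of $\Psi'$ has squared norm $O(m\sqrt\zeta)=o(\gamma)$.

Normalize the vector $\varphi$ of the network. Then
$$\sum_{\beta\text{ typical}}|\langle\varphi_\beta|\Psi'_\beta\rangle|\ge\sqrt\gamma/2,\qquad\sum_\beta\|\varphi_\beta\|\,|\alpha_\beta|\le1 .$$
So some typical $\beta$ has $\varphi_\beta\ne0$ and $|\langle\varphi_\beta|\Psi'_\beta\rangle|\ge\frac12\sqrt\gamma\,\|\varphi_\beta\||\alpha_\beta|$. Hard-wire this $\beta$ into the network.

Apply Lemma 4 to $\varphi_\beta/\|\varphi_\beta\|$, with the distributions $\bigotimes_jW_{j,c_j}$ for $c\in C$ and with $Q=\bigotimes_jQ_j$. By (5) we may take $a=\sqrt\gamma/3$. By (1) and (7),
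$$\sum F^2\le1+2^{-k},\qquad\sum F\sqrt Q\le2^{k/2}\,0.91^m\le2^{-k/2}.$$
The test therefore has advantage $(1-o(1))\gamma/9$ at least.

It remains to simulate the channels $W_{j,\cdot}$ from $\mathcal W$. Let $D_b$ be the normalization of $\min(W_{j,b},9W_{j,1-b})$. By (7), $W_{j,b}\ge0.99D_b$ and $D_{1-b}\le19D_b$. On receiving a bit $b$ at position $j$, sample from
$$100\,(W_{j,b}-0.99D_b)\ \text{ if it is flagged},\qquad (19D_b-D_{1-b})/18\ \text{ otherwise}.$$
Both are probability distributions. If the transmitted bit was $c_j$, the sample has law exactly $W_{j,c_j}$.

A uniform codeword thus produces $P$, and a uniform word produces $Q$. The sampling tables and the tables for $\log Q_j$ have size $2^{O(|N_j|)}\mathrm{poly}(m)=2^{\mathrm{polylog}\,m}$. The resulting circuit evaluates the network once and detects $C$ with advantage at least $\gamma/10$. ∎
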